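\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fh}{\widehat F}
\newcommand{\gF}{\gamma_{\mathrm F}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Sojourn time tails and the price of FCFS in a multiclass queue with state-dependent arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether first-come first-served (FCFS) still maximizes the exponential decay rate of the sojourn time, among non-anticipating policies, when the Poisson arrival rates depend on the class of the job in service. The queue is assumed stable, with an irreducible matrix of arrival rates and light-tailed (class I) service times. For an aperiodic matrix, we prove that FCFS is optimal if and only if the $M/G/1$ queues defined by the rows of the matrix share one Cram\'er--Lundberg exponent. The supremum, over all such queues, of the ratio of the optimal decay rate to that of FCFS is $2$ with two classes and infinite with three or more. We also find the limit of this ratio in heavy traffic, where a nearly optimal rate is obtained by letting a small random fraction of the jobs jump the queue.
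\end{abstract}
Keywords: Branching processes; FCFS; light tails; multiclass queues; scheduling; state-dependent arrival rates.

\section{Introduction}

We study scheduling in the single-server queue of Ernst, Asmussen and Hasenbein~\cite{EAH}, in which class $j$ jobs arrive at rate $\lambda_{ij}$ while a class $i$ job is being served. Those authors determined the stability region and studied the busy period, neither of which depends on the order of service. Our question concerns a quantity that does: is FCFS the best order for avoiding long sojourn times?

With exogenous light-tailed input the answer is yes, in the sense that no policy has a larger exponential decay rate (Stolyar and Ramanan~\cite{SR}; see Stolyar~\cite{Stolyar} for end-to-end delays in networks, and the survey of Boxma and Zwart~\cite{BZ}). The recent improvements on FCFS by Grosof et al.~\cite{Nudge}, Yu and Scully~\cite{YS}, and Charlet and Van Houdt~\cite{CVH} therefore lower the constant in front of the exponential and leave the rate unchanged. This theory relies on the workload being the same under all non-idling policies. In the model of~\cite{EAH} the order of service affects the arrivals, and hence the workload.

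We show that the rate itself can then be improved. We assume Poisson arrivals, stability, an irreducible arrival matrix and class I service times, and we compare non-anticipating policies. If the matrix is aperiodic, FCFS is optimal exactly when its rows, each viewed as the input of an ordinary $M/G/1$ queue, have a common Cram\'er--Lundberg exponent. With two classes FCFS always attains at least half of the optimal rate, and one half is the best constant. With three classes it may attain an arbitrarily small fraction.

The closest earlier work on this kind of input analyzes particular disciplines. Boon et al.~\cite{Boon} derive waiting time distributions for polling systems whose arrival rates depend on the position of the server. Ramakrishna, Peng and Scully~\cite{RPS}, in a study of priority scheduling, include the model of~\cite{EAH} among their examples. Our computation of the FCFS rate follows an idea from polling theory, where the system is described by a multitype branching process (Resing~\cite{Resing}) and tail exponents are read from its generating function (Duffield~\cite{Duffield}). We know of no earlier result on the optimal sojourn time decay rate in the present model.

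Section~\ref{sec:model} describes the model, and Section~\ref{sec:fcfs} finds the decay rate of FCFS. Section~\ref{sec:bound} develops a bound that holds for every policy. The criterion for optimality is proved in Section~\ref{sec:opt}. Section~\ref{sec:price} measures the loss incurred by FCFS, first in heavy traffic and then in the worst case. Section~\ref{sec:end} lists what remains open.

\section{The queueing model}\label{sec:model}

There are $K$ classes, and one job is served at a time. Class $j$ jobs arrive in a Poisson stream of rate $\lambda_{ij}$ during class $i$ service, and of rate $\lambda_{0j}$ when the system is empty, where $\sum_j\lambda_{0j}>0$. Service times are independent. Those of class $j$ are distributed as $S_j>0$, with mean $m_j$ and moment generating function $\Fh_j(s)=\Exp\e^{sS_j}$. We assume that each $S_j$ is of \emph{class I}, as in~\cite{YS}: for some $\bar s_j\in(0,\infty]$, the function $\Fh_j$ is finite below $\bar s_j$ and tends to infinity at $\bar s_j$. Phase-type and bounded distributions qualify.

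Put $\Lambda=(\lambda_{ij})_{i,j=1}^K$, $M=(m_i\lambda_{ij})$ and $H=(\lambda_{ij}m_j)$. Throughout, $M$ is irreducible and its spectral radius satisfies $0<\rho(M)<1$. A \emph{policy} is non-idling and non-anticipating, and starts afresh in each busy period. It may preempt and resume, randomize, and use the service times of all jobs that have arrived.

Consider a busy period $[0,B]$. We write $\Prob_i$ and $\Exp_i$ when its initial job is of class $i$. The \emph{children} of a job are the jobs that arrive during its service, and its \emph{family} consists of itself and all its descendants. As observed in~\cite{EAH}, the vectors $Z_n$ of class counts in successive generations form a Galton--Watson process with mean matrix $M$, whatever the policy. Both $B$ and the number $N$ of jobs served have a finite exponential moment. Indeed, take $w\gg0$ with $Mw\ll w$, where $\ll$ means strict inequality in every coordinate. For small $t>0$ we have $\Exp_i\exp\{t^2(1+S_i)+tw\cdot Z_1\}\le\e^{tw_i}$, and induction over generations gives $\Exp_i\e^{t^2(N+B)}\le\e^{tw_i}$.

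Let $D_J$ be the sojourn time of job $J$, and let $D^*=\max_JD_J$ over the busy period. The steady-state sojourn time $D$ has distribution $\Exp\sum_J1\{D_J\in\cdot\}/\Exp N$. The \emph{decay rate} of a policy $\pi$ is
\[
\gamma(\pi)=\liminf_{x\to\infty}\frac{-\log\Prob(D>x)}{x}
=\sup\Bigl\{s:\Exp\sum_J\e^{sD_J}<\infty\Bigr\}.
\]
Since $\e^{sD^*}\le\sum_J\e^{sD_J}\le N\e^{sD^*}$ for $s\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:max}
\gamma(\pi)=\sup\{s:\Exp\e^{sD^*}<\infty\},
\end{equation}
which is positive because $D^*\le B$. We write $\gF$ for the decay rate of FCFS and set $\gamma^*=\sup_\pi\gamma(\pi)$.

Our results are expressed through the maps
\begin{equation}\label{eq:Phi}
\Phi_i(\theta)=\sum_{j=1}^K\lambda_{ij}\bigl(\Fh_j(\theta(j))-1\bigr),\qquad \kappa(\theta)=\Phi(\theta)-\theta,
\end{equation}
where $\theta(j)$ is the $j$th coordinate of $\theta$ and $0\cdot\infty=0$. The map $\Phi$ is continuous from $[0,\infty]^K$ to itself, nondecreasing and convex, and $\Phi(0)=0$. The \emph{orbit} of $\theta$ is the sequence of iterates $\Phi^n(\theta)$. We write $\one=(1,\dots,1)^\top$ and $\Fh(\theta)=(\Fh_j(\theta(j)))_j$.

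\section{Decay rates via branching}\label{sec:fcfs}

\subsection{Layered policies}

FCFS serves the generations one after another. We shall need two modifications of it, and the following definition covers all three policies. Call a policy \emph{layered} if there are an integer $L\ge1$ and an assignment of \emph{levels} to jobs with these properties.
\begin{enumerate}
\item The initial job has level $0$. The level of a child equals that of its parent or exceeds it by one. Levels are served in increasing order.
\item The busy period consists of a nonempty \emph{head}, which is served first and has levels below $L$, and of the families of $\nu\ge0$ children of head jobs. These children have classes $i_1,\dots,i_\nu$ and levels $L\ge\ell_1\ge\dots\ge\ell_\nu\ge1$. Within each level, the families are served one after another in the order $1,\dots,\nu$.
\item Given the head, together with $\nu$ and the pairs $(i_k,\ell_k)$, the families are independent. If the clock is stopped while other jobs are served and levels are reduced by $\ell_k$, then family $k$ is distributed as a busy period under $\Prob_{i_k}$.
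\end{enumerate}
For FCFS, levels are generations and the head is the initial job.

Let $X_n$ be the total service time at level $n$. For $s>0$ put
\[
x_n(i)=\Exp_i\e^{sX_n},\qquad a_n(i)=\Exp_i\sum_{J\text{ at level }n}\e^{sD_J},
\]
with $x_n=\one$ and $a_n=0$ for $n<0$. Let the head contain $N_0$ jobs with total service time $U$, and let $X_n^k$ be the part of $X_n$ due to family $k$. A head job has $D_J\le U$. A level $n$ job in family $k$ has
\begin{equation}\label{eq:split}
D_J\le D_J'+U1\{n\le L\}+\sum_{l<k}X_n^l+\sum_{l>k}X_{n-1}^l,
\end{equation}
where $D_J'$ is its sojourn time on the clock of its own family. Hence, with $\bar x_n=\max\{x_l(j):n-L-1\le l<n,\ 1\le j\le K\}$,
\begin{equation}\label{eq:rec}
a_n(i)\le1\{n<L\}\,\Exp_i[N_0\e^{sU}]
+\Exp_i\Bigl[\e^{sU1\{n\le L\}}\,\bar x_n^{\,\nu}\sum_{k=1}^\nu a_{n-\ell_k}(i_k)\Bigr].
\end{equation}

\begin{lemma}\label{lem:layer}
Let $\pi$ be layered. Suppose that for $s=s_0$ the sequence $(x_n)$ is bounded and each $a_n$ is finite. Then $\gamma(\pi)\ge s_0$.
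\end{lemma}

\begin{proof}
Let $0<s<s_0$. The variables $\e^{sX_n}$ are uniformly integrable and eventually equal to $1$, so $\bar x_n\to1$. With $w_i=\Exp_iN$ we have $\Exp_i\sum_kw_{i_k}\le w_i-1$. As $\nu\le N$, dominated convergence provides $c<1$ such that $\Exp_i[\bar x_n^{\,\nu}\sum_kw_{i_k}]\le cw_i$ for all $i$ and all large $n$. In the norm $\|a\|=\max_ia(i)/w_i$, inequality~\eqref{eq:rec} then gives $\|a_n\|\le c\max_{1\le\ell\le L}\|a_{n-\ell}\|$ for large $n$. Thus $\sum_na_n<\infty$.
\end{proof}

\subsection{The decay rate of FCFS}

\begin{theorem}\label{thm:fcfs}
We have $\gF=\sup\{s\ge0:\text{the orbit of }s\one\text{ is bounded}\}<\infty$.
\end{theorem}

\begin{proof}
Put $\theta_n=\Phi^n(s\one)$. The compound Poisson formula gives $x_n=\Fh(\theta_n)$. Since $\theta_{n+1}(i)\ge\lambda_{ij}(x_n(j)-1)$ and $\Lambda$ is irreducible, if one coordinate of $(x_n)$ or $(\theta_n)$ is bounded then all coordinates of both are bounded.

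All jobs of generation $n$ are present when the first of them enters service, so $D^*\ge X_n$. By~\eqref{eq:max}, the orbit is bounded when $s<\gF$.

Conversely, suppose that the orbit is bounded. Let $J$ belong to generation $n\ge1$ and to the family of a child born at time $t$ of the initial service. The families of earlier children delay $J$ by their level $n$ work, which contributes a factor $\e^{t\theta_n(i)}$ in expectation. The families of later children delay it by their level $n-1$ work, which contributes $\e^{(S_i-t)\theta_{n-1}(i)}$. For $n=1$ the latter factor comes from the remaining initial service. Summing over the child by Mecke's formula, we obtain $a_0=\Fh(s\one)$ and
\begin{equation}\label{eq:Q}
a_n=Q(\theta_n,\theta_{n-1})a_{n-1},\qquad
Q_{ij}(\theta,\theta')=\lambda_{ij}\,\Exp\int_0^{S_i}\e^{t\theta(i)+(S_i-t)\theta'(i)}\,\dd t.
\end{equation}
The matrix $Q(\theta,\theta')$ is finite whenever $\Fh(\theta)$ and $\Fh(\theta')$ are, because each $\Fh_i$ is finite on an open set. Lemma~\ref{lem:layer} gives $\gF\ge s$. Finally, $\gF<\infty$ because $\Phi(s\one)\ge2s\one$ for all large $s$.
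\end{proof}

\begin{example}\rm
Take the example of~\cite{EAH}, where $K=2$, $\lambda_{11}=\lambda_{22}=0$ and $S_j$ is exponential with rate $\mu_j$. Here $\Phi^2$ acts on each coordinate separately, so $\gF$ is the smaller coordinate of the positive fixed point of $\Phi$:
\[
\gF=\frac{\mu_1\mu_2-\lambda_{12}\lambda_{21}}{\max(\mu_1+\lambda_{12},\ \mu_2+\lambda_{21})}.
\]
\end{example}

\section{A bound for all policies}\label{sec:bound}

Since the workload depends on the policy, we instead keep track of all linear functions of the workload vector that are controlled by $D^*$. Fix a policy $\pi$, and let $\cF_t$ be the history of the busy period, including the service times of the jobs that have arrived. Let $W_i(t)$ be the unfinished class $i$ work and $T_i(t)$ the time given to class $i$ in $[0,t]$. For $0\le a<\gamma(\pi)$, define $\cA(a)$ as the set of $\theta\in[0,\infty)^K$ such that
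\begin{equation}\label{eq:dom}
\e^{\theta\cdot W(\tau)}\le\Exp[\e^{aD^*}\mid\cF_\tau]\quad\text{a.s., for every stopping time }\tau\le B.
\end{equation}
These sets contain $0$, increase with $a$, and are closed under lowering coordinates.

\begin{lemma}\label{lem:dom}
Let $\theta\in\cA(a)$. Then $\Phi(\theta)$ is finite, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $\kappa(\theta)\ge0$, then $\theta=0$.
\item[\rm(ii)] If $\alpha\ge0$, $\kappa(\theta)+\alpha\one\ge0$ and $a+\alpha<\gamma(\pi)$, then $\Phi(\theta)+\alpha\one\in\cA(a+\alpha)$.
\end{enumerate}
In particular, $s\one\in\cA(s)$ for $0\le s<\gamma(\pi)$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the time of the first class $j$ arrival in $(0,B)$, or $B$ if there is none. By irreducibility $\Prob(\tau_j<B)>0$, and~\eqref{eq:dom} gives $\Fh_j(\theta(j))\Prob(\tau_j<B)\le\Exp\e^{aD^*}<\infty$. So $\Phi(\theta)$ is finite.

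Fix a stopping time $\tau\le B$, and for $\tau\le t\le B$ put
\[
\Delta(t)=T(t)-T(\tau),\qquad Y_t=\exp\{\theta\cdot W(t)-\kappa(\theta)\cdot\Delta(t)\}.
\]
If $A(t)$ is the vector of work arriving in $(\tau,t]$, then $Y_t=Y_\tau\exp\{\theta\cdot A(t)-\Phi(\theta)\cdot\Delta(t)\}$. This is the exponential local martingale of the marked arrival process.

(i) If $\kappa(\theta)\ge0$, then by~\eqref{eq:dom} $Y$ is dominated at all stopping times by a uniformly integrable martingale, and so is one itself. Hence $\e^{\theta\cdot W(\tau)}=\Exp[Y_B\mid\cF_\tau]\le1$. The choice $\tau=\tau_j$ shows that $\theta(j)=0$.

(ii) Let $\tau^+\ge\tau$ be the first time by which all jobs present at $\tau$ have left. Then $\tau^+-\tau\le D^*$ and $\Delta(\tau^+)\ge W(\tau)$. For every stopping time $\tau'\in[\tau,\tau^+]$,
\[
Y_{\tau'}\,\e^{(\kappa(\theta)+\alpha\one)\cdot\Delta(\tau')}
=\e^{\theta\cdot W(\tau')+\alpha(\tau'-\tau)}
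\le\Exp[\e^{(a+\alpha)D^*}\mid\cF_{\tau'}].
\]
It follows that $Y$ is a uniformly integrable martingale on $[\tau,\tau^+]$. Taking $\tau'=\tau^+$ and conditioning on $\cF_\tau$, we get
\[
\Exp[\e^{(a+\alpha)D^*}\mid\cF_\tau]\ge Y_\tau\,\e^{(\kappa(\theta)+\alpha\one)\cdot W(\tau)}=\e^{(\Phi(\theta)+\alpha\one)\cdot W(\tau)}.
\]
The last assertion of the lemma is the case $\theta=0$, $a=0$, $\alpha=s$.
\end{proof}

\section{When FCFS is optimal}\label{sec:opt}

Row $i$ of $\Lambda$ defines an ordinary multiclass $M/G/1$ queue. If that queue is stable, its Cram\'er--Lundberg exponent is the positive root of $\Phi_i(\gamma\one)=\gamma$.

\begin{theorem}\label{thm:iff}
Suppose that some $\gamma\in(0,\infty)$ satisfies
\begin{equation}\label{eq:common}
\sum_{j=1}^K\lambda_{ij}\bigl(\Exp\e^{\gamma S_j}-1\bigr)=\gamma,\qquad i=1,\dots,K.
\end{equation}
Then $\gamma^*=\gF=\gamma$. If there is no such $\gamma$ and $M$ is aperiodic, then $\gamma(\pi)>\gF$ for some non-preemptive policy $\pi$ that does not know service times in advance.
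\end{theorem}

The better policy watches for a rare burst of arrivals whose class composition is that of a very large generation, and responds by serving one job early. We first identify this composition and the class of the job.

\subsection{The set of bounded orbits}

Assume that $M$ is aperiodic and that~\eqref{eq:common} has no solution. Fix $L\ge2$ such that all entries of $M^L$ are positive. For $\beta\in\mathbb Z_+^K$, let $E_\beta$ be the event that $Z_L=\beta$ and that generations $0,\dots,L-1$ contain at most $KL$ jobs, none with service time above $\max_jm_j$. Then $\Prob_i(E_\beta)>0$ for all $i$ and $\beta$. To see this, take for each $j$ one line of descent from the initial job to a job of generation $L-1$ that can have class $j$ children, and give that job $\beta(j)$ of them.

It is now convenient to count jobs instead of work. Put
\[
g_i(z)=\log\Exp_i\e^{z\cdot Z_1}=\log\Fh_i\Bigl(\sum_j\lambda_{ij}(\e^{z(j)}-1)\Bigr).
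\]
The iterates of $g$ are $g_i^n(z)=\log\Exp_i\e^{z\cdot Z_n}$, and $g(\log\Fh(\theta))=\log\Fh(\Phi(\theta))$. Let $\cC$ be the set of $z\in[0,\infty)^K$ for which $(g^n(z))$ is bounded. It is convex, closed under lowering coordinates, and mapped into itself by $g$. Put $z_0=\log\Fh(\gF\one)$ and $z_n=g^n(z_0)$.

\begin{lemma}\label{lem:geo}
The set $\cC$ is compact and contains $z_0$. Moreover:
\begin{enumerate}
\item[\rm(i)] $z_1(j)<z_0(j)$ for some $j$;
\item[\rm(ii)] there is $w\ge0$ with $w\cdot z<w\cdot z_0$ for all $z\in\cC\setminus\{z_0\}$;
\item[\rm(iii)] there is $c_1>0$ with $g((1-t)z_n)\le(1-t)z_{n+1}-c_1t\one$ for all $n\ge0$ and $0\le t\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Z_L$ has full support, each $g_i^L$ is strictly convex and strictly increasing in every coordinate where it is finite. Also $g_i^L(z)\ge2\|z\|_\infty-C$ for a constant $C$, so the iterates diverge once their norm exceeds $C$. Thus $\cC=\{z\ge0:\|g^n(z)\|_\infty\le C\text{ for all }n\ge0\}$, which is compact because $g$ is continuous on $[0,\infty]^K$. By Theorem~\ref{thm:fcfs} and its proof, $\log\Fh(s\one)$ lies in $\cC$ for $s<\gF$ and outside $\cC$ for $s>\gF$. So $z_0\gg0$ is a boundary point of $\cC$.

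Let $\cB=\{z\ge0:g^n(z)\to0\}\subset\cC$. By uniform integrability,
\begin{equation}\label{eq:below}
0\le z\ll z'\in\cC\quad\text{implies}\quad z\in\cB.
\end{equation}
Hence $\cB$ contains a neighborhood of $0$ in the orthant, and by continuity of $g$ it is open in the orthant. It follows that no $z_n$ belongs to $\cB$.

(i) The failure of~\eqref{eq:common} means that $z_1\ne z_0$. If $z_1\ge z_0$, then $z_L\ll z_{L+1}$, and~\eqref{eq:below} would put $z_L$ in $\cB$.

(ii) Let $w\neq0$ be an outer normal to $\cC$ at $z_0$. Then $w\ge0$, since each coordinate of $z_0$ can be lowered within $\cC$. Suppose that $w\cdot z=w\cdot z_0$ for some $z\in\cC\setminus\{z_0\}$, and let $z'=(z+z_0)/2\gg0$. Then $g^L(z')\ll(g^L(z)+z_L)/2\in\cC$, so $z'\in\cB$. Thus $z'$ is an interior point of $\cC$ on a supporting hyperplane, which is impossible.

(iii) All $z_n$ lie in the compact set $\{z_0,\dots,z_{L-1}\}\cup g^L(\cC\setminus\cB)$, whose points are strictly positive. On this set $z\cdot Z_1$ is nondegenerate, so Jensen's inequality and compactness give $g(z)-2g(z/2)\ge c_1\one$ for some $c_1>0$. Now use $g((1-t)z)\le(1-2t)g(z)+2t\,g(z/2)$.
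\end{proof}

\subsection{Improving on FCFS}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Under~\eqref{eq:common} the orbit of $\gamma\one$ is constant, so $\gF\ge\gamma$. A policy with $\gamma(\pi)>\gamma$ would have $\gamma\one\in\cA(\gamma)$, contrary to Lemma~\ref{lem:dom}(i). This proves the first assertion.

For the second, number the classes so that $z_1(1)<z_0(1)$. For large $R$ put $\beta=\lfloor Rw\rfloor+\one$ and
\[
\omega=\e^{-\beta\cdot z_0}+\max_{z\in\cC}\ \e^{\beta\cdot(z-z_0)}\bigl(\e^{g_1(z)-z(1)}-1\bigr)^+.
\]
The last factor vanishes in a neighborhood of $z_0$. On the rest of $\cC$, Lemma~\ref{lem:geo}(ii) bounds $w\cdot(z-z_0)$ above by a negative constant. Therefore $\omega\to0$ as $R\to\infty$.

\medskip\noindent\emph{The policy.}
Certain jobs, among them the initial job, are called \emph{fresh}. A fresh job becomes a \emph{probe} with probability $\varepsilon$. If it does not, its children are fresh. If it does, its next fresh descendants are those $L$ generations below it. A probe \emph{fires} if $E_\beta$ occurs in its family and an independent coin shows heads. The bias of the coin depends on the class, in such a way that probes of all classes fire with the same probability $p>0$.

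Service is FCFS, with one exception. Whether a probe fires is known when generation $L-1$ of its family completes service. If it fires, the first class $1$ job in generation $L$ of its family is \emph{promoted}, that is, served next.

Give a promoted job the level of its parent, and any other child one level more. This makes the policy layered. The head consists of generations $0,\dots,L-1$ if the initial job is a probe, and of the initial job otherwise. The families are numbered in order of arrival, except that the family of a promoted job comes last. This order passes from each level to the next, because every later promotion takes place immediately after the service of a job in the same family.

Write $y_n=\log x_n$. Levels below $L-1$ are unaffected by promotions, and level $L-1$ gains one job if the initial job fires. Hence, for $s$ near $\gF$,
\begin{equation}\label{eq:start}
y_n=g^n(y_0)\quad(n\le L-2),\qquad 0\le x_{L-1}(i)-\e^{g_i^{L-1}(y_0)}\le C\varepsilon p.
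\end{equation}
Here $C$ does not depend on $R$, because $U\le KL\max_jm_j$ on $E_\beta$. For $n\ge L$, conditioning on the head gives
\begin{equation}\label{eq:probe}
\begin{split}
x_n(i)={}&(1-\varepsilon)\e^{g_i(y_{n-1})}+\varepsilon\,\e^{g_i^L(y_{n-L})}\\
&+\varepsilon p\,\e^{\beta\cdot y_{n-L}}\bigl(\e^{y_{n-L+1}(1)-y_{n-L}(1)}-1\bigr),
\end{split}
\end{equation}
as long as the quantities on the right are finite.

\medskip\noindent\emph{The sequence $(x_n)$ is bounded.}
Take $s=\gF+\varepsilon^2$ and put $\eta=\varepsilon p\,\e^{\beta\cdot z_0}$, so that $\varepsilon p\le\omega\eta$. We first fix $R$ large and then let $\varepsilon\downarrow0$. The constants $C,c_2,c_3$ below do not depend on $R$, $\varepsilon$ or $n$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $R$ but are uniform in $n$; in particular $O(\varepsilon^2)=o(\eta)$. Note that $g,\dots,g^L$ are finite and Lipschitz on a neighborhood of $\cC$.

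By~\eqref{eq:start}, $\|y_n-z_n\|_\infty\le C\omega\eta+o(\eta)$ for $n<L$. With $c_2=1-\e^{z_1(1)-z_0(1)}>0$, equation~\eqref{eq:probe} yields
\[
x_L(i)\le\e^{z_L(i)}+C\omega\eta-c_2\eta+o(\eta).
\]
Consequently there is $c_3>0$ such that, for $R$ large and $\varepsilon$ small, the inequality
\begin{equation}\label{eq:gain}
y_n\le(1-t)z_n,\qquad t=c_3\eta,
\end{equation}
holds for $n=L$. We take $R$ so large that also $\omega<c_1c_3$.

Let $n>L$, and suppose that~\eqref{eq:gain} holds at $L,\dots,n-1$. Then $0\le y_l\le z_l+O(\varepsilon)$ for all $l<n$, so these vectors are within $O(\varepsilon)$ of $\cC$. By~\eqref{eq:start} or~\eqref{eq:probe}, $y_{n-L+1}=g(y_{n-L})+O(\varepsilon)$. The last term of~\eqref{eq:probe} is thus at most $\omega\eta+o(\eta)$, by the definition of $\omega$. The second term is at most $\varepsilon\e^{z_n(i)}+O(\varepsilon^2)$, and Lemma~\ref{lem:geo}(iii) applies to the first. Altogether,
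\begin{align*}
x_n(i)&\le\e^{(1-t)z_n(i)-c_1t}+\omega\eta+o(\eta)\\
&\le\e^{(1-t)z_n(i)}-(c_1c_3-\omega)\eta+o(\eta).
\end{align*}
For one sufficiently small $\varepsilon$, inequality~\eqref{eq:gain} therefore holds for all $n\ge L$.

\medskip\noindent\emph{Each $a_n$ is finite.}
We use induction, starting from $a_0=\Fh(s\one)$. On the event that the initial job fires, $N_0$, $U$ and $\nu$ are bounded, so its contribution is finite by~\eqref{eq:split}. The contribution of the complementary event is at most the value that $a_n$ would have if the initial job were not allowed to fire. In that case the argument for~\eqref{eq:Q} applies once if the initial job is not a probe, and $\min(n,L)$ times if it is. It gives a product of matrices $Q(\theta,\theta')$ applied to an earlier $a_l$. For each argument $\theta$ of these matrices, $\log\Fh(\theta)$ is of the form $g^j(y_l)$ with $0\le j\le L$, and is therefore finite.

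Lemma~\ref{lem:layer} now gives $\gamma(\pi)\ge\gF+\varepsilon^2$.
\end{proof}

\section{The price of FCFS}\label{sec:price}

The gain just obtained may be very small. We now ask how large $\gamma^*/\gF$ can be.

\subsection{Heavy traffic}

Fix the service time distributions and let $\Lambda=(1-h)\Lambda^\circ$, where $H^\circ=(\lambda_{ij}^\circ m_j)$ is irreducible with spectral radius $1$. Let $u$ and $v$ be its left and right Perron vectors, with $u\one=uv=1$, and put
\[
\sigma=\sum_{j=1}^Ku_jv_j^2\,\frac{\Exp S_j^2}{2m_j}.
\]
Let $d$ be the period of $H^\circ$, let $C_1,\dots,C_d$ be its cyclic classes, and write $u(C_k)=\sum_{j\in C_k}u_j$. For $0<q<1$ define a policy $\pi_q$ as follows. Each job arriving to a busy server preempts the job in service with probability $q$, and otherwise joins the back of the queue. Preempted jobs are resumed, most recent first, before any job in the queue.

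\begin{theorem}\label{thm:ht}
As $h\downarrow0$,
\[
\gamma^*\sim\frac h\sigma,\qquad
\frac{\gamma^*}{\gF}\to d\max_{1\le k\le d}u(C_k),\qquad
\liminf_{h\downarrow0}\frac{\gamma(\pi_q)}{\gamma^*}\ge1-q.
\]
\end{theorem}

So FCFS is asymptotically optimal precisely when the cyclic classes carry equal shares $u(C_k)$ of the load, which includes the aperiodic case.

\begin{proof}
Let $f_j=v_j^2\Exp S_j^2/(2m_j)$ and fix $a>0$. Since $u(H^\circ f-\sigma v)=0$, there is a vector $w$ with $(I-H^\circ)w=a^2(H^\circ f-\sigma v)$. For $\xi=hav+h^2w$, Taylor expansion gives
\begin{equation}\label{eq:xi}
\kappa(\xi)=h^2a(a\sigma-1)v+O(h^3).
\end{equation}
Thus, for small $h$, we have $\xi\gg0$, with $\Phi(\xi)\ll\xi$ if $a<1/\sigma$ and $\Phi(\xi)\gg\xi$ if $a>1/\sigma$. In each step below we first choose $n$ large and then $h$ small.

\medskip\noindent\emph{Arbitrary policies.}
Let $b>a>1/\sigma$, and suppose that $\gamma(\pi)>hb$. Define $\psi_0=0$ and $\psi_{k+1}=\Phi(\psi_k)+(hb/n)\one$. This sequence is nondecreasing, so Lemma~\ref{lem:dom}(ii) applies $n$ times and gives $\psi_n\in\cA(hb)$. Now
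\[
\psi_n=\frac{hb}{n}\sum_{k<n}(H^\circ)^k\one+O(h^2),
\]
and the Ces\`aro means of $(H^\circ)^k\one$ tend to $v$. Hence $\psi_n\ge\xi$ and $\xi\in\cA(hb)$, contrary to Lemma~\ref{lem:dom}(i). The choices of $n$ and $h$ do not involve $\pi$, so $\limsup\gamma^*/h\le1/\sigma$.

\medskip\noindent\emph{FCFS.}
We have $\Phi^{nd}(hb\one)=hb(H^\circ)^{nd}\one+O(h^2)$, and coordinate $i\in C_k$ of $(H^\circ)^{nd}\one$ tends to $d\,u(C_k)v_i$. If $bd\max_ku(C_k)<a<1/\sigma$, the orbit of $hb\one$ falls below $\xi$ and stays there. If $bd\,u(C_k)>a>1/\sigma$ for some $k$, then $\Phi^{nd}(hb\one)\ge\xi$ on $C_k$. In this case $\Phi(\xi)\ge c\xi$ with $c>1$, and convexity gives $\Phi^l(\xi)\ge c^l\xi$ for all $l$. The coordinates of $\Phi^d(\theta)$ in $C_k$ depend only on those of $\theta$ in $C_k$, so the orbit of $hb\one$ is unbounded. By Theorem~\ref{thm:fcfs}, $\gF\sim h/(\sigma d\max_ku(C_k))$.

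\medskip\noindent\emph{The policy $\pi_q$.}
Give a preempting job the level of its parent, and any other child one level more. Then $\pi_q$ is layered, with $L=1$ and level $0$ as the head. By the compound Poisson formula, $x_n=\Fh(\theta_n)$, where the $\theta_n$ are the minimal nonnegative solutions of
\begin{equation}\label{eq:q}
\theta_0=s\one+q\Phi(\theta_0),\qquad\theta_n=(1-q)\Phi(\theta_{n-1})+q\Phi(\theta_n).
\end{equation}
Minimality follows by truncating the chains of preemptions and using monotone convergence.

Put $G=(I-qH^\circ)^{-1}$. If $0\le\zeta=O(h)$, then $\theta=G\zeta+Ch^2v$ satisfies $\zeta+q\Phi(\theta)\le\theta$ for $C$ large and $h$ small, and so bounds the minimal solution of $\theta=\zeta+q\Phi(\theta)$. For $s=hb$ and fixed $n$ we deduce that
\[
\theta_n\le hb\bigl((1-q)GH^\circ\bigr)^nG\one+O(h^2).
\]
The matrix $(1-q)GH^\circ$ has strictly positive entries, spectral radius $1$, and Perron vectors $u$ and $v$. The vector multiplying $hb$ therefore tends to $v/(1-q)$. If $b/(1-q)<a<1/\sigma$, then $\theta_n\le\xi$ for some fixed $n$, and by~\eqref{eq:q} the same holds for all later $n$. Hence $\sup_n\log x_n=O(h)$.

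The head is a branching process with spectral radius at most $q$. So $N_0$, $U$ and $\nu$ have an exponential moment uniformly in $h$, and~\eqref{eq:rec} shows that each $a_n$ is finite for small $h$. Lemma~\ref{lem:layer} gives $\liminf\gamma(\pi_q)/h\ge(1-q)/\sigma$. As $q$ is arbitrary, all three assertions follow.
\end{proof}

\subsection{Two classes}

\begin{theorem}\label{thm:two}
If $K=2$, then $\gamma^*\le2\gF$. The constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
Suppose that $\gF<s$ and $2s<\gamma(\pi)$. By Theorem~\ref{thm:fcfs}, the sequence $\theta_n=\Phi^n(s\one)$ is unbounded.

If $\theta\in\cA(2s)$ has an unbounded orbit, then one coordinate of $\kappa(\theta)$ is strictly positive and the other strictly negative. Indeed, Lemma~\ref{lem:dom}(i) excludes $\kappa(\theta)\ge0$, and $\kappa(\theta)\le0$ would make the orbit nonincreasing. After numbering the classes suitably, we therefore have, for $n=0$,
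\begin{equation}\label{eq:signs}
\theta_n\in\cA\bigl(2s-\theta_n(1)\bigr),\qquad\kappa_1(\theta_n)<0<\kappa_2(\theta_n).
\end{equation}

Assume~\eqref{eq:signs} for some $n$, and apply Lemma~\ref{lem:dom}(ii) with $\alpha=\theta_n(1)-\theta_{n+1}(1)$. The vector $\theta'=\theta_{n+1}+\alpha\one$ lies in $\cA(2s-\theta_{n+1}(1))$ and dominates both $\theta_n$ and $\theta_{n+1}$. Every point of the broken line from $\theta_n$ through $\theta'$ to $\theta_{n+1}$ lies below $\theta'$, and above $\theta_n$ or $\theta_{n+1}$. Each such point is thus in $\cA(2s)$ and has an unbounded orbit. By continuity, the signs of $\kappa_1$ and $\kappa_2$ do not change along the line. This proves~\eqref{eq:signs} for $n+1$.

It follows that $\theta_n(1)$ decreases. Then $\lambda_{12}m_2\theta_n(2)\le\theta_{n+1}(1)\le s$, so the orbit is bounded, a contradiction.

For sharpness, take $H^\circ_{11}=H^\circ_{22}=0$, $H^\circ_{12}=r\ge1$ and $H^\circ_{21}=1/r$ in Theorem~\ref{thm:ht}. Here $d=2$ and $u=(1,r)/(1+r)$. The limiting ratio is $2r/(1+r)$, which tends to $2$ as $r\to\infty$.
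\end{proof}

\subsection{Three or more classes}

\begin{theorem}\label{thm:three}
For each $K\ge3$, the ratio $\gamma^*/\gF$ is unbounded over the queues of Section~\ref{sec:model}, even if $M$ is required to be aperiodic and service times deterministic.
\end{theorem}

\begin{proof}
It suffices to treat $K=3$, since a class can be split into identical copies. Fix $\delta\in(0,1/10)$, and let $p=1/n$ for an integer $n$ that is large in terms of $\delta$. Take
\[
S_1=S_2=p^3,\qquad S_3=1,\qquad
M=\begin{pmatrix}1-p&1&0\\0&1-p&\delta p^2\\p^3&0&0\end{pmatrix}.
\]
This matrix is irreducible and aperiodic. The leading principal minors of $I-M$ are positive, so $\rho(M)<1$. We shall prove that
\begin{equation}\label{eq:gap}
\gF\le\log(1+9/\delta),\qquad\gamma^*\ge1/(40\delta),
\end{equation}
which gives the theorem as $\delta\downarrow0$.

\medskip\noindent\emph{FCFS.}
In the coordinates $z(j)=m_j\theta(j)$, the map $\Phi$ becomes $z\mapsto M(\e^z-\one)\ge Mz$. Let $(z_k)$ be the orbit of $s\one$ in these coordinates, where $\e^s-1=9/\delta$. Then $z_1(2)\ge9p^2$, and
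\[
z_{n+1}(1)\ge(M^n)_{12}\,z_1(2)\ge n(1-p)^{n-1}\,9p^2>3p.
\]
Once the first coordinate exceeds $3p$, each iteration multiplies it by at least $(1-p)(1+3p/2)>1$. The orbit is unbounded, which proves the first part of~\eqref{eq:gap}.

\medskip\noindent\emph{A better policy.}
A \emph{task} of type $1$ is the service of one class $1$ job. A task of type $2$ is the service of one class $2$ job followed by that of its class $3$ children. The server works in \emph{rounds}, after first serving the initial job if it is of class $3$. Suppose that a round starts with $n_1$ and $n_2$ jobs of classes $1$ and $2$, and put $V=pn_1+4\delta pn_2$. The server first performs the tasks of these $n_1+n_2$ jobs. It then starts extra tasks of type $2$, for as long as a class $2$ job is present and the round has lasted less than $10\delta V$.

Let $\tau$ be the length of the round, and let $n_1',n_2',V'$ be the values at its end. In the estimates for a single round, expectations are conditional on $(n_1,n_2)$. Give weight $\alpha$ to each class $1$ arrival during a task, weight $\beta$ to each class $2$ arrival, and weight $t$ to each unit of its duration. For the two types of task, the logarithm of the expected exponential of the total weight is
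\begin{align*}
\chi_1&=tp^3+(1-p)(\e^\alpha-1)+\e^\beta-1,\\
\chi_2&=tp^3+(1-p)(\e^\beta-1)+\delta p^2\bigl(\exp\{t+p^3(\e^\alpha-1)\}-1\bigr).
\end{align*}
A round contains exactly $n_1$ tasks of type $1$, and each task of type $2$ removes one class $2$ job. By optional stopping for nonnegative supermartingales,
\begin{equation}\label{eq:round}
\Exp\e^{\alpha n_1'+\beta n_2'+t\tau}\le\e^{\chi_1n_1+\beta n_2}\qquad\text{whenever }\chi_2\le\beta.
\end{equation}
For $(\alpha,\beta,t)=(p,4\delta p,1)$ we have
\[
\chi_1=(1+4\delta)p+O(p^2),\qquad\chi_2=\beta-\delta(5-\e-8\delta)p^2+O(p^3).
\]
For $(\alpha,\beta,t)=(p,p^3,0)$ we have
\[
\chi_1=p-p^2/2+O(p^3),\qquad\chi_2=\beta-p^4+O(p^6).
\]
For small $p$, inequality~\eqref{eq:round} thus gives $\Exp\e^{V'+\tau}\le\e^{(1+5\delta)V}$ and $\Exp\e^{pn_1'}\le\e^{(1-p/3)V}$. At the end of a round, either $\tau\ge10\delta V$ or $n_2'=0$. Therefore
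\begin{equation}\label{eq:drift}
\Exp\e^{V'}\le\e^{(1-5\delta)V}+\e^{(1-p/3)V}\le\tfrac12\e^V+C,
\end{equation}
where $C$ denotes constants that depend only on $\delta$ and $p$.

Next let $\gamma=1/(20\delta)$. For $(\alpha,\beta,t)=(0,0,\gamma)$ and small $p$ we have $\chi_1\le p$ and $\chi_2\le4\delta p$. The time $\tau_0$ taken by the first $n_1+n_2$ tasks thus satisfies $\Exp\e^{\gamma\tau_0}\le\e^V$. Every extra task starts before time $10\delta V$, so
\[
\e^{\gamma\tau}\le\e^{\gamma\tau_0}+\e^{V/2}\sum_{\text{extra tasks}}\e^{\gamma\cdot\text{duration}}.
\]
The expected number of extra tasks is at most $(n_1+n_2)\max_i\Exp_iN\le CV$. By Wald's identity,
\begin{equation}\label{eq:length}
\Exp\e^{\gamma\tau}\le\e^V+CV\e^{V/2}\le C\e^V.
\end{equation}

A busy period has at most $N$ rounds, and $\e^V$ is integrable at the start of the first. Summing~\eqref{eq:drift} over the rounds gives $\Exp\sum_{\text{rounds}}\e^V<\infty$, and then~\eqref{eq:length} gives $\Exp\sum_{\text{rounds}}\e^{\gamma\tau}<\infty$. Each job leaves by the end of the first round that starts after its arrival, so $D^*\le1+2\max\tau$. By~\eqref{eq:max} the policy has decay rate at least $\gamma/2$, which completes the proof of~\eqref{eq:gap}.
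\end{proof}

\section{Conclusion}\label{sec:end}

When arrival rates depend on the job in service, the order of service can improve the exponent of the sojourn time tail beyond that of FCFS. Under the assumptions of Section~\ref{sec:model} and aperiodicity, this happens unless the rows of the arrival matrix share a Cram\'er--Lundberg exponent. The supremum of $\gamma^*/\gF$ is $1$ for one class, $2$ for two classes, and infinite from three classes on.

Two questions are left open. We have proved the necessity of~\eqref{eq:common} only for aperiodic matrices; for periodic ones, Theorem~\ref{thm:ht} shows that FCFS is suboptimal in heavy traffic when the cyclic classes carry unequal loads. Also, we have determined $\gamma^*$ under~\eqref{eq:common} and asymptotically in heavy traffic, but not in general. It would be interesting to know when the best bound obtainable from Lemma~\ref{lem:dom} is attained by a policy.

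\begin{thebibliography}{99}

\bibitem{Boon} M. A. A. Boon, A. C. C. van Wijk, I. J. B. F. Adan and O. J. Boxma. A polling model with smart customers. \emph{Queueing Systems} 66 (2010), 239--274.

\bibitem{BZ} O. Boxma and B. Zwart. Tails in scheduling. \emph{ACM SIGMETRICS Performance Evaluation Review} 34(4) (2007), 13--20.

\bibitem{CVH} N. Charlet and B. Van Houdt. $\gamma$-CounterBoost: Optimizing response time tails using job type information only. arXiv:2606.02311 (2026).

\bibitem{Duffield} N. G. Duffield. Exponents for the tails of distributions in some polling models. \emph{Queueing Systems} 26 (1997), 105--119.

\bibitem{EAH} P. A. Ernst, S. Asmussen and J. J. Hasenbein. Stability and busy periods in a multiclass queue with state-dependent arrival rates. \emph{Queueing Systems} 90 (2018), 207--224.

\bibitem{Nudge} I. Grosof, K. Yang, Z. Scully and M. Harchol-Balter. Nudge: Stochastically improving upon FCFS. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 5(2) (2021).

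\bibitem{RPS} S. Ramakrishna, E. Peng and Z. Scully. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522 (2026).

\bibitem{Resing} J. A. C. Resing. Polling systems and multitype branching processes. \emph{Queueing Systems} 13 (1993), 409--426.

\bibitem{Stolyar} A. L. Stolyar. Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality. \emph{Ann. Appl. Probab.} 13 (2003), 1151--1206.

\bibitem{SR} A. L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: Large deviations and optimality. \emph{Ann. Appl. Probab.} 11 (2001), 1--48.

\bibitem{YS} G. Yu and Z. Scully. Strongly tail-optimal scheduling in the light-tailed M/G/1. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 8(2) (2024), Article 27.

\end{thebibliography}

\end{document}
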